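# A SHORT PROOF OF THE OPTIMAL LOCAL RATE OF ACCELERATED ITERATIVE HARD THRESHOLDING FOR MATRIX COMPLETION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives an elementary proof of the theorem of Vu and Raich that iterative hard thresholding with Nesterov's momentum completes a low-rank matrix at the local rate $1-\sigma$, and that no fixed momentum does better. The upper bound comes from factoring the error recursion into two contractions. The lower bound comes from evaluating one quadratic at $1$. The proof also shows that the inequality printed in the original theorem needs a correction: the error factor $C(1-\sigma)^k$ is false whenever $0<\sigma<1$. We prove the bound with $12k(1-\sigma)^{k-1}$ in its place, on an explicit neighborhood, and show that this order in $k$ is exact.

*Index Terms*— Matrix completion, iterative hard thresholding, momentum, local convergence, truncated SVD.

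## 1. INTRODUCTION

In low-rank matrix completion, a matrix $M\in\mathbb R^{m\times n}$ of rank $r$ is known only on a set $\mathcal S$ of positions, and the entries on the complement $\mathcal S^c$ are to be found. When $r$ is given, the task is to

$$\text{find } X \quad\text{s.t.}\quad \operatorname{rank}(X)\le r,\quad X_{ij}=M_{ij}\ \ \forall (i,j)\in\mathcal S. \tag{1}$$

One may relax (1) to a convex program [2], or attack it directly by iterative hard thresholding (IHT) [3]. With unit step size, IHT alternates between truncating the singular value decomposition (SVD) and restoring the known entries. Chunikhina, Raich and Nguyen [4] found its local rate to be $1-\sigma^2$, where $\sigma$ depends on $\mathcal S$ and on the singular subspaces of $M$. Vu and Raich [1] added Nesterov's momentum [5]. Their main theorem says that a suitable fixed momentum improves the rate to $1-\sigma$, and that this is optimal.

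The usual route to such a result combines perturbation theory for the SVD, a case analysis of the spectrum of a companion matrix, and a stability theorem for nonlinear recursions. We give a direct argument that needs none of these. In it we (i) linearize the truncated SVD by one matrix identity, (ii) prove convergence at rate $1-\sigma$ by one factorization and one induction, and (iii) prove that every other real momentum has a strictly worse rate.

Our statement departs from [1] in one respect. The error bound printed there lacks a factor $k$, and we show that it cannot hold without it. The rate and its optimality are unaffected.

## 2. PRELIMINARIES

We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the operator norm, and $X^+$ for the pseudoinverse. We assume $r\ge1$ and $\mathcal S^c\neq\emptyset$.

**Definition 1.** *Let $\sigma_r$ be the least nonzero singular value of $M$. Let the columns of $U_2$ and $V_2$ be orthonormal bases of the null spaces of $M^T$ and $M$. Put $P=U_2U_2^T$ and $Q=V_2V_2^T$, so that $PM=0$ and $MQ=0$.*

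**Definition 2.** *The matrix $\mathcal P_r(Y)$ is the sum of the $r$ leading terms of an SVD of $Y$, with ties broken arbitrarily. The matrices $X_{\mathcal S}$ and $X_{\mathcal S^c}$ agree with $X$ on the indicated set and vanish elsewhere.*

We use two textbook facts about singular values [6]. By the Eckart–Young theorem, $\mathcal P_r(Y)$ is a nearest matrix to $Y$ of rank at most $r$. By Weyl's inequality, adding $\Delta$ to a matrix moves each singular value by at most $\|\Delta\|_2$.

**Definition 3.** *Let $\mathcal V$ be the space of matrices supported on $\mathcal S^c$, and let $S_c$ select the entries of $\operatorname{vec}(X)$ indexed by $\mathcal S^c$. Put*

$$W=S_c(V_2\otimes U_2),\qquad TE=[E-PEQ]_{\mathcal S^c}\quad(E\in\mathcal V).$$

*When $W$ has full row rank, put*

$$\sigma=\sigma_{\min}(W),\qquad \lambda=1-\sigma^2,\qquad \rho=1-\sigma,\qquad \beta_*=\frac{1-\sigma}{1+\sigma}.$$

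In the orthonormal coordinates $S_c\operatorname{vec}(E)$, the operator $T$ is $I-WW^T$, and $\|W\|_2\le1$. Hence $0<\sigma\le1$, the operator $T$ is symmetric, and

$$0\preceq T\preceq\lambda I,\qquad \lambda\text{ is an eigenvalue of }T. \tag{2}$$

## 3. BACKGROUND

### 3.1. The theorem of Vu and Raich

The method of [1], with a fixed momentum $\beta$, is as follows.

> **Algorithm 1** NAG-IHT
>
> 1: $X^{(0)}=Y^{(0)}$
>
> 2: **for** $k=1,2,\ldots$ **do**
>
> 3: $\quad X^{(k)}=\mathcal P_r(Y^{(k-1)})$
>
> 4: $\quad Y^{(k)}=M_{\mathcal S}+\big[X^{(k)}+\beta(X^{(k)}-X^{(k-1)})\big]_{\mathcal S^c}$

In practice it is started at $M_{\mathcal S}$. In a local statement, $Y^{(0)}$ ranges over a neighborhood of $M$.

**Definition 4.** *A sequence $(c_k)$ is a local error bound for $\beta$ if there is a neighborhood of $M$ such that, for every $Y^{(0)}$ in it,*

$$\|Y^{(k)}-M\|\le c_k\|Y^{(0)}-M\|\qquad\text{for all }k\ge1.$$

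*The local rate of $\beta$ is the infimum of $\limsup_k c_k^{1/k}$ over these sequences.*

Theorem 3 of [1] assumes that $W$ has full rank. It asserts that $\beta_*$ has local rate $1-\sigma$, and that this rate is optimal among fixed momenta. It spells out the first assertion as the local error bound $c_k=C(1-\sigma)^k$. "Full rank" has to mean full row rank; see Remark 2.

### 3.2. Earlier arguments

The proof in [1] is deferred to an online appendix that we have not seen. We therefore compare with the other arguments in the literature, which have three stages.

The first stage linearizes $\mathcal P_r$ at $M$. The expansion appears in [4]. Vu, Chunikhina and Raich [7] derive it from the perturbation theory of singular subspaces, and bound the remainder by $4(1+\sqrt2)\|\Delta\|^2/\sigma_r$. They apply this to plain IHT in [8]. The expansion also follows from the smoothness of projections onto manifolds [9]. Our Lemma 1 is this known estimate with the constant $6$. Its direct proof is closer in spirit to the tangent-space estimates of [10].

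The second stage splits a companion matrix into $2\times2$ blocks, computes their spectral radii according to the sign of a discriminant, and minimizes over $\beta$ [11, 12, 13]. Li et al. [14] use the companion matrix for accelerated low-rank estimation. The third stage returns to the nonlinear iteration through an adapted norm [11], or through Gelfand's formula and Gronwall's inequality, as in the recent work of Feng and Yuan [15]. It gives bounds of the form $C_\varepsilon(\rho+\varepsilon)^k$.

We replace the last two stages by adapting two ideas from quadratic optimization. Hagedorn and Jarre [16] triangularize each $2\times2$ block instead of diagonalizing it. Our substitution (6) is an operator form of theirs, which treats all modes at once and carries the nonlinear remainder along. Arjevani, Shalev-Shwartz and Shamir [17] bound the roots of a characteristic polynomial through its value at $1$, and we use the quadratic case of their argument. For quadratic objectives, the factor $k$ caused by a double root is well known [16, 18].

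## 4. THE LOCAL RATE OF NAG-IHT

**Theorem 1.** *Suppose that $W$ has full row rank, and put $\delta=\|Y^{(0)}-M\|$. If $\sigma<1$, the following hold for Algorithm 1.*

*(a) If $\beta=\beta_*$ and $\delta\le\rho\sigma^3\sigma_r/12^3$, then*

$$\|Y^{(k)}-M\|\le 12\,k\,(1-\sigma)^{k-1}\,\delta\qquad\text{for all }k\ge1.$$

*(b) Every real $\beta\ne\beta_*$ has local rate strictly greater than $1-\sigma$.*

*(c) Every local error bound for $\beta_*$ satisfies*

$$c_k\ge\Big(1+\frac{k\sigma}{1+\sigma}\Big)(1-\sigma)^k.$$

*If $\sigma=1$, $\beta=\beta_*=0$ and $\delta<\sigma_r/2$, then $Y^{(k)}=M$ for all $k\ge2$.*

Thus the local rate of $\beta_*$ is exactly $1-\sigma$, and no fixed momentum improves on it. Part (c) excludes the bound $C(1-\sigma)^k$ on every instance with $0<\sigma<1$.

### 4.1. Linearizing the projection

**Lemma 1.** *For every $\Delta\in\mathbb R^{m\times n}$,*

$$\|\mathcal P_r(M+\Delta)-(M+\Delta-P\Delta Q)\|\le 6\|\Delta\|^2/\sigma_r.$$

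*Proof.* Put $Y=M+\Delta$, $X=\mathcal P_r(Y)$, $R=Y-X$ and $d=\|\Delta\|$. We must bound $P\Delta Q-R$. Since $M$ has rank $r$, we have $\|R\|\le d$, and so $\|M-X\|\le 2d$. If $d\ge\sigma_r/2$, the trivial bound $2d$ suffices. Otherwise, Weyl's inequality gives $\|X^+\|_2\le2/\sigma_r$.

The SVD of $Y$ shows that $X=YX^+Y$, $X^TR=0$ and $RX^T=0$. Since $PY=P\Delta$ and $YQ=\Delta Q$,

$$P\Delta Q-R=PXQ+PRQ-R=P\Delta X^+\Delta Q-(I-P)R-PR(I-Q).$$

Each of the last three terms has norm at most $2d^2/\sigma_r$. For the first this is immediate. For the second, $I-P$ projects onto the column space of $M$, so

$$\sigma_r\|(I-P)R\|\le\|M^TR\|=\|(M-X)^TR\|\le2d^2.$$

For the third, likewise, $\sigma_r\|R(I-Q)\|\le\|R(M-X)^T\|\le 2d^2$. ∎

Now put $x_k=[X^{(k)}-M]_{\mathcal S^c}$ and $y_k=Y^{(k)}-M$. For $k\ge1$, Algorithm 1 and Lemma 1 give

$$y_k=(1+\beta)x_k-\beta x_{k-1}\in\mathcal V, \tag{3}$$

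$$x_{k+1}=Ty_k+q_k,\qquad \|q_k\|\le6\|y_k\|^2/\sigma_r. \tag{4}$$

If $y_0\in\mathcal V$, then (4) holds for $k=0$ as well.

### 4.2. Convergence by two contractions

*Proof of (a).* By (2), the operator $\lambda T-T^2$ has a positive semidefinite square root, which commutes with $T$. On complex matrices supported on $\mathcal S^c$, define

$$Z=\frac{T+i\sqrt{\lambda T-T^2}}{1+\sigma}.$$

Then

$$Z+Z^*=(1+\beta_*)T,\qquad ZZ^*=\beta_*T,\qquad \|Z\|_2=\sqrt{\beta_*\lambda}=\rho. \tag{5}$$

Set $w_k=x_k-Z^*x_{k-1}$. By (5), the recursion (3)–(4) becomes

$$x_k=Z^*x_{k-1}+w_k,\qquad w_{k+1}=Zw_k+q_k\qquad(k\ge1). \tag{6}$$

We prove by induction that $\|w_k\|\le4\rho^{k-1}\delta$. We have $\|x_0\|\le\delta$ and $\|x_1\|\le\|X^{(1)}-Y^{(0)}\|+\delta\le2\delta$, so $\|w_1\|\le3\delta$.

Suppose the claim holds for $1\le j\le k$. For these $j$, the first equation in (6) gives $\|x_j\|\le4j\rho^{j-1}\delta$. Since $0\le\beta_*\le\rho$, equation (3) then gives

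$$\|y_j\|\le2\|x_j\|+\rho\|x_{j-1}\|\le12j\rho^{j-1}\delta. \tag{7}$$

Using (4) and $\sum_{j\ge1}j^2\rho^{j-1}=(1+\rho)/\sigma^3\le2/\sigma^3$, we obtain

$$\sum_{j=1}^k\rho^{-j}\|q_j\|\le\frac{6\cdot12^2\,\delta^2}{\rho\,\sigma_r}\sum_{j\ge1}j^2\rho^{j-1}\le\frac{12^3\delta^2}{\rho\sigma^3\sigma_r}\le\delta. \tag{8}$$

The second equation in (6) now gives $\|w_{k+1}\|\le\rho^k(\|w_1\|+\delta)\le4\rho^k\delta$. This closes the induction. Hence (7) holds for every $j\ge1$, which is (a). ∎

*The case $\sigma=1$.* Here $T=0$, so every $E\in\mathcal V$ has $\|PEQ\|^2=\langle E,E-TE\rangle=\|E\|^2$, that is, $E=PEQ$. The row and column spaces of $E$ are then orthogonal to those of $M$. Thus $\mathcal P_r(M+E)=M$ whenever $\|E\|<\sigma_r$. Apply this to $E=y_1=x_1$, whose norm is at most $2\delta$. ∎

### 4.3. Optimality

*Proof of (b) and (c).* Fix a real $\beta$ and a local error bound $(c_k)$ for it. Choose $E\in\mathcal V$ with $\|E\|=1$ and $TE=\lambda E$, and start from $Y^{(0)}=M+\varepsilon E$. By (3), (4) and induction, $y_k=\varepsilon a_kE+O(\varepsilon^2)$ for each fixed $k$, where

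$$a_0=1,\qquad a_1=\lambda(1+\beta)-\beta,\qquad a_{k+1}=\lambda(1+\beta)a_k-\lambda\beta a_{k-1}. \tag{9}$$

Letting $\varepsilon\to0$ shows that $c_k\ge|a_k|$. Write

$$p(z)=z^2-\lambda(1+\beta)z+\lambda\beta=(z-z_1)(z-z_2),\qquad |z_1|\ge|z_2|.$$

Since $a_1=z_1+z_2-\beta$, factoring (9) as in (6) gives

$$a_{k+1}-z_2a_k=(z_1-\beta)z_1^k. \tag{10}$$

If $\beta=\beta_*$, then $z_1=z_2=\rho$. By (10), the sequence $a_k/\rho^k$ increases by $1-\beta_*/\rho=\sigma/(1+\sigma)$ at each step. This proves (c).

Now let $\beta\ne\beta_*$. We have

$$|1-z_1|\,|1-z_2|=|p(1)|=\sigma^2.$$

Every point of the disc $|z|\le\rho$ is at distance at least $\sigma$ from $1$, with equality only at $z=\rho$. If both roots lay in this disc, both would therefore equal $\rho$. That would give $\lambda\beta=\rho^2$, or $\beta=\beta_*$. Hence $|z_1|>\rho$.

Moreover $z_1\ne\beta$, because $z_1\neq0$ and $p(\beta)=\sigma^2\beta^2$. So (10) yields $\limsup_k c_k^{1/k}\ge|z_1|>\rho$. Since $z_1$ does not depend on $(c_k)$, this proves (b). ∎

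This completes the proof of Theorem 1. The following remarks concern only the reading of the original statement.

**Remark 1.** Allowing $C$ to depend on $Y^{(0)}$ does not restore the bound $C\rho^k$. Take $\beta=\beta_*$ and the starting point above, with a small fixed $\varepsilon>0$. Put $\xi_k=\rho^{-k}\langle E,x_k\rangle$. By (3) and (4),

$$\xi_1-\xi_0=\sigma\varepsilon+O(\varepsilon^2),\qquad \xi_{k+1}-2\xi_k+\xi_{k-1}=\rho^{-k-1}\langle E,q_k\rangle.$$

By (8), the absolute values of these second differences sum to $O(\varepsilon^2)$. Hence $\xi_k-\xi_{k-1}$ tends to a limit $L=\sigma\varepsilon+O(\varepsilon^2)>0$, and

$$\|y_k\|\ge\langle E,y_k\rangle=\frac{\rho^k(2\xi_k-\xi_{k-1})}{1+\sigma}\sim\frac{L}{1+\sigma}\,k\rho^k.$$

**Remark 2.** If the rows of $W$ are dependent, then $T$ has the eigenvalue $1$. Equation (9) with $\lambda=1$ gives $a_k=1$, so $c_k\ge1$ for every $\beta$. Full row rank is therefore necessary.

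## 5. AN EXAMPLE

The correction can be checked by hand. Let $M$ be the $2\times2$ all-ones matrix, with only the entry $(2,2)$ missing. Then $U_2=V_2=(1,-1)^T/\sqrt2$, so $\sigma=1/2$ and $\beta_*=1/3$. With $h=\sqrt{4+t^2}$ and $t$ small, diagonalization gives

$$\left[\mathcal P_1\begin{pmatrix}1&1\\1&1+t\end{pmatrix}\right]_{22}=\frac{(2+t+h)(h+t)}{4h}=1+\frac34t+O(t^2).$$

To first order in the initial error $t$, the errors of $Y^{(0)},Y^{(1)},Y^{(2)},\ldots$ are thus $t,\ \frac23t,\ \frac5{12}t,\ldots$, with general term $(1+k/3)\,2^{-k}t$. This agrees with part (c). Part (a) bounds the actual error by $24k\,2^{-k}|t|$ for small $t$.

## 6. CONCLUSION AND FUTURE WORK

The local rate $1-\sigma$ of NAG-IHT and its optimality follow from one identity for the truncated SVD, the factorization (5), and the equation $p(1)=\sigma^2$. For $0<\sigma<1$, the same argument shows that the optimal momentum is unique and that its worst-case local error has the exact order $k(1-\sigma)^k$. We made no attempt to optimize the radius in Theorem 1(a). The adaptive restart scheme of [1] changes the momentum at every step, so it is not covered by a fixed factorization and would need a further argument.
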